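\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{indentfirst}
\usepackage[onehalfspacing]{setspace}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of Robustness of the Doubly Corrected Variance Estimator for Linear GMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Hwang, Kang, and Lee (2022): whether or not the moment condition holds, the one-step and two-step linear generalized method of moments (GMM) estimators are asymptotically normal, and their doubly corrected variance estimators are consistent. Both GMM estimators are rational functions of a single sample mean. One application of the product rule shows that the doubly corrected formula is \textit{exactly} the associated delta-method variance estimator. The theorem then follows from the law of large numbers and the central limit theorem. We use only the original assumptions, and the variance estimators converge almost surely.
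\end{abstract}

\section{Introduction}

The usual standard errors for the generalized method of moments (GMM) of Hansen (1982) treat the sample Jacobian and the weight matrix as fixed. For two-step linear GMM, Windmeijer (2005) restored the variation that the first-step estimate transmits through the weight matrix. Hwang, Kang, and Lee (2022; HKL, hereinafter) added the terms that arise because an over-identified sample moment does not vanish. Their main result, Theorem 1, states that the GMM estimators are asymptotically normal around their pseudo-true values and that this \textit{doubly corrected} formula consistently estimates the asymptotic variance, even in a misspecified model.\footnote{Numbering and descriptions of proofs refer to the 2020 revision of arXiv:1908.07821.}

Their proof proceeds term by term. It starts from an expansion of matrix inverses and a lemma with eleven convergence rates. It then linearizes each GMM estimator and bounds a Taylor remainder for the second step. A separate argument establishes four more limits for the components of the variance formula.

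We replace these steps with one identity. In a linear model, the moment function and its outer product are polynomials in the parameter. Let $S_i$ collect their coefficients for observation $i$, together with that observation's contribution to the first-step weight matrix. The $j$-step estimator is an explicit smooth function $T_j$ of the sample mean $\bar S_n$. Writing $\dot T_j$ for the Jacobian of this function, we show that the doubly corrected variance estimator is
\begin{equation}\label{identity}
\widehat V_{dc}(\hat\theta_j)=\dot T_j(\bar S_n)\left(\frac1n\sum_{i=1}^n S_iS_i'\right)\dot T_j(\bar S_n)'.
\end{equation}
There is no remainder, and $S_i$ contains no estimated parameter, so the ordinary law of large numbers gives the limit. The identity comes from differentiating the first-order condition (FOC) once. The same derivative, taken at the population mean, identifies the variance of the limiting normal distribution. Thus a single calculation serves both halves of the theorem.

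Most earlier treatments of misspecified GMM expand the FOC stochastically. Hall and Inoue (2003) obtain the limiting distributions for several weight matrices. Lee (2014) builds variance estimators and a bootstrap on their results, and Lee (2018) treats two-stage least squares. Hansen and Lee (2021) study the iterated estimator. Andrews, Chen, and Tecchio (2025) sketch the expansion in their survey. Kang (2026) expresses the influence function for a fixed weight matrix through the stacked moments and Jacobian. The general theorems in this literature allow nonlinear moments, and for that purpose use compactness and uniform convergence conditions that HKL do not impose.

The closest approach to ours is that of Imbens (1997), who rewrites two-step GMM as a just-identified system with auxiliary parameters. To obtain the theorem of HKL in that way, one verifies the hypotheses of a general theorem on estimating equations (Newey and McFadden, 1994), inverts the partitioned Jacobian of the enlarged system, and matches a block of the sandwich estimator with the doubly corrected formula. The proof below needs neither the enlarged system nor the general theorem.

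The tools we use are classical. Asymptotic normality of smooth functions of sample moments is in Cram\'er (1946). Differentiation with respect to the weight of an observation underlies the infinitesimal jackknife of Jaeckel (1972) and the influence curve of Hampel (1974). Efron (1982, Chapter 6) shows that the infinitesimal jackknife and the delta method agree for smooth functions of means. Our contribution is to identify the double correction with this construction, which we have not seen stated before, and to base the whole proof on that fact.

Section \ref{sec:dc} recalls the estimators. Section \ref{sec:mean} writes them in terms of one sample mean, and Section \ref{sec:main} states the theorem. Appendix A contains the complete proof.

\section{Double Correction of Hwang, Kang, and Lee (2022)}\label{sec:dc}

The data are $X_1,\dots,X_n$ and the parameter space is $\Theta\subset\mathbb R^k$. The $q\times1$ moment function is linear, and $\Omega(X_i,\theta)$ denotes its outer product:
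\[
g(X_i,\theta)=g(X_i,0)+G(X_i)\theta,\qquad
\Omega(X_i,\theta)=g(X_i,\theta)g(X_i,\theta)',\qquad \theta\in\mathbb R^k .
\]
The first-step weight is built from symmetric $q\times q$ matrices $W(X_i)$. Write $g_n(\theta)$, $G_n$, $W_n$, $\Omega_n(\theta)$ for the sample means of these four quantities and $g(\theta)$, $G$, $W$, $\Omega(\theta)$ for their expectations. As in HKL, $W$ is positive definite. We do not assume that $g(\theta)=0$ has a solution.

The one-step ($j=1$) and two-step ($j=2$) estimators are
\begin{equation}\label{gmm}
\hat\theta_j=\argmin_{\theta\in\Theta}\ g_n(\theta)'\widehat\Xi_j^{-1}g_n(\theta),\qquad
\widehat\Xi_1=W_n,\quad \widehat\Xi_2=\Omega_n(\hat\theta_1).
\end{equation}
Observation $i$ contributes $\widehat\Xi_{1i}=W(X_i)$ and $\widehat\Xi_{2i}=\Omega(X_i,\hat\theta_1)$ to the two weight matrices. Let $\widehat H_j=G_n'\widehat\Xi_j^{-1}G_n$, let $\partial_l$ denote differentiation in the $l$th element of $\theta$, and put
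\begin{align}
\hat m_{ji}&=G_n'\widehat\Xi_j^{-1}g(X_i,\hat\theta_j)+G(X_i)'\widehat\Xi_j^{-1}g_n(\hat\theta_j)
-G_n'\widehat\Xi_j^{-1}\widehat\Xi_{ji}\widehat\Xi_j^{-1}g_n(\hat\theta_j),\label{m}\\
\widehat D[.,l]&=\widehat H_2^{-1}G_n'\widehat\Xi_2^{-1}\,\partial_l\Omega_n(\hat\theta_1)\,\widehat\Xi_2^{-1}g_n(\hat\theta_2),\label{D}
\end{align}
where $\widehat D[.,l]$ is column $l$ of Windmeijer's $k\times k$ matrix $\widehat D$. With
$\widehat C_{ab}=\widehat H_a^{-1}\big(n^{-1}\sum_i\hat m_{ai}\hat m_{bi}'\big)\widehat H_b^{-1}$, HKL define
\[
\widehat V_{dc}(\hat\theta_1)=\widehat C_{11},\qquad
\widehat V_{dc}(\hat\theta_2)=\widehat C_{22}+\widehat D\widehat C_{12}+\widehat C_{12}'\widehat D'+\widehat D\widehat C_{11}\widehat D'.
\]
Both expressions are averages of outer products:
\begin{equation}\label{psi}
\widehat V_{dc}(\hat\theta_j)=\frac1n\sum_{i=1}^n\hat\psi_{ji}\hat\psi_{ji}',\qquad
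\hat\psi_{1i}=-\widehat H_1^{-1}\hat m_{1i},\qquad
\hat\psi_{2i}=-\widehat H_2^{-1}\hat m_{2i}+\widehat D\hat\psi_{1i}.
\end{equation}
On samples where an inverse or a unique minimizer fails to exist, the estimators may be given any value.

The population quantities $\theta_j$, $\Xi_j$, $\Xi_{ji}$, $H_j$, $m_{ji}$, $D$, $\psi_{ji}$ are defined by the same formulas, with the hats removed and $(g,G,W,\Omega)$ in place of $(g_n,G_n,W_n,\Omega_n)$. In particular, $\theta_1$ and $\theta_2$ are the pseudo-true values. Set
\[
V_j=E[\psi_{ji}\psi_{ji}'],\qquad j=1,2.
\]
Multiplied out, these are the matrices $V_1$ and $V_2$ displayed in Appendix A of HKL, where $D$ is called $D^*$.

\section{Linear GMM as a Function of One Sample Mean}\label{sec:mean}

Consider triples $s=(g_s,W_s,\Omega_s)$, where $g_s(\theta)=g_s(0)+G_s\theta$ is an affine map from $\mathbb R^k$ to $\mathbb R^q$, $W_s$ is a symmetric $q\times q$ matrix, and $\Omega_s(\theta)$ is a symmetric $q\times q$ matrix of polynomials in $\theta$ of degree at most two. These triples form a finite-dimensional vector space, and we identify each with the column vector of its coefficients. An observation, the sample, and the population give the triples
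\begin{gather*}
S_i=\big(g(X_i,\cdot),\,W(X_i),\,\Omega(X_i,\cdot)\big),\\
\bar S_n=\frac1n\sum_{i=1}^nS_i=(g_n,W_n,\Omega_n),\qquad \mu=ES_i=(g,W,\Omega).
\end{gather*}
Keeping the whole polynomial $\Omega(X_i,\cdot)$, rather than its value at $\hat\theta_1$, is what makes $S_i$ a function of $X_i$ alone.

We can run two-step GMM on a general triple. Define, first for $j=1$ and then for $j=2$,
\begin{equation}\label{T}
\begin{gathered}
T_j(s)=-\big(G_s'\Xi_j(s)^{-1}G_s\big)^{-1}G_s'\Xi_j(s)^{-1}g_s(0),\\
\Xi_1(s)=W_s,\qquad \Xi_2(s)=\Omega_s(T_1(s)).
\end{gathered}
\end{equation}
Let $U$ be the set of triples for which $G_s$ has rank $k$ and, for $j=1,2$ in turn, $\Xi_j(s)$ is positive definite and $T_j(s)$ is interior to $\Theta$. Formula \eqref{T} involves only sums, products, and inverses of nonsingular matrices. Hence each of these conditions is open given the preceding ones, so $U$ is open, and $T_j$ has a continuous Jacobian $\dot T_j$ on $U$. For $s\in U$, the vector $T_j(s)$ is the only solution of the linear FOC
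\begin{equation}\label{foc}
G_s'\,\Xi_j(s)^{-1}\,g_s(\theta)=0.
\end{equation}

The double correction can be read off from \eqref{foc}. When $s$ moves in the direction $S_i$, the three factors produce the three terms of \eqref{m}, and the dependence of $\Xi_2(s)$ on $T_1(s)$ produces \eqref{D}. Lemma \ref{lem} in Appendix A carries out this calculation.

\section{Consistency under Misspecification}\label{sec:main}

We work under the conditions of HKL.

\begin{assumption}\label{A}\
\begin{enumerate}
\item[(i)] The minimizers $\theta_1$ and $\theta_2$ are unique and are interior points of $\Theta$.
\item[(ii)] The observations are independent and identically distributed.
\item[(iii)] Neither $W$ nor $\Omega(\theta_1)$ is singular.
\item[(iv)] $G$ has rank $k$.
\item[(v)] $E\|g(X_i,\theta_1)\|^4$, $E\|G(X_i)\|^4$, and $E\|W(X_i)\|^2$ are finite.
\end{enumerate}
\end{assumption}

HKL also list $E\|g(X_i,\theta_2)\|^2<\infty$, which follows from (v) by linearity. The set $\Theta$ need not be compact or convex.

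\begin{theorem}\label{main}
Under Assumption \ref{A}, for $j=1,2$ and as $n\to\infty$,
\[
\sqrt n(\hat\theta_j-\theta_j)\xrightarrow{d}N(0,V_j)
\qquad\text{and}\qquad
\widehat V_{dc}(\hat\theta_j)\xrightarrow{a.s.}V_j .
\]
\end{theorem}

This is Theorem 1 of HKL, with almost sure convergence in place of convergence in probability. It covers correctly specified and misspecified models alike, and $V_j$ may be singular.

\bigskip
\noindent\textbf{Remark 1 (Infinitesimal jackknife)} The triple $\bar S_n+\epsilon S_i$ results from raising the weight of observation $i$ from $1/n$ to $1/n+\epsilon$. The weights need no renormalization, because $T_j(cs)=T_j(s)$ for $c>0$. By Lemma \ref{lem}, whenever $\bar S_n\in U$, the vector $\hat\psi_{ji}$ is the derivative of $\hat\theta_j$ with respect to that weight. So $\widehat V_{dc}(\hat\theta_j)/n$ is numerically equal to Jaeckel's (1972) infinitesimal jackknife variance estimator.

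\bigskip
\noindent\textbf{Remark 2 (Role of linearity)} Linearity makes the space of triples finite-dimensional and gives $T_j$ a closed form. Consistency of $\hat\theta_j$, validity of the sample FOC, and control of the estimated weight matrix then all come from smoothness of $T_j$ near $\mu$. This is why no uniform law of large numbers or implicit function theorem is needed. Like the theorem of HKL, the argument does not cover general nonlinear moments.

\appendix
\section*{Appendix A: Proofs}

We use the strong law of large numbers (LLN) for integrable i.i.d.\ vectors, the central limit theorem (CLT) for square-integrable i.i.d.\ vectors, and Slutsky's theorem. The lemma itself is deterministic.

\begin{lemma}\label{lem}
For $j=1,2$ and every $i$:
\begin{enumerate}
\item[(a)] if $\mu\in U$, then $\theta_j=T_j(\mu)$ and $\psi_{ji}=\dot T_j(\mu)S_i$;
\item[(b)] if $\bar S_n\in U$, then $\hat\theta_j=T_j(\bar S_n)$ and $\hat\psi_{ji}=\dot T_j(\bar S_n)S_i$.
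\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem}:}
Let $\mu\in U$. For $j=1$ and then $j=2$, the criterion $g(\theta)'\Xi_j^{-1}g(\theta)$ is a strictly convex quadratic on $\mathbb R^k$ whose stationary point $T_j(\mu)$ lies in $\Theta$. Hence $\theta_j=T_j(\mu)$.

Put $s=\mu+\epsilon S_i$, which lies in $U$ for small $|\epsilon|$, and let $d$ denote the derivative in $\epsilon$ at $\epsilon=0$. Write $v_j=dT_j(s)=\dot T_j(\mu)S_i$, with $l$th element $v_{j[l]}$. By the chain rule,
\begin{align*}
dG_s&=G(X_i), & d\,[g_s(T_j(s))]&=g(X_i,\theta_j)+Gv_j,\\
d\,\Xi_1(s)&=\Xi_{1i}, & d\,\Xi_2(s)&=\Xi_{2i}+\textstyle\sum_{l=1}^k\partial_l\Omega(\theta_1)\,v_{1[l]} .
\end{align*}
Equation \eqref{foc} holds at $\theta=T_j(s)$ for all small $|\epsilon|$. The product rule and $d(\Xi^{-1})=-\Xi^{-1}(d\,\Xi)\Xi^{-1}$ give
\[
G(X_i)'\Xi_j^{-1}g(\theta_j)-G'\Xi_j^{-1}\,[d\,\Xi_j(s)]\,\Xi_j^{-1}g(\theta_j)
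+G'\Xi_j^{-1}\big(g(X_i,\theta_j)+Gv_j\big)=0 .
\]
By the population versions of \eqref{m} and \eqref{D}, the cases $j=1$ and $j=2$ read
\[
m_{1i}+H_1v_1=0,\qquad m_{2i}-H_2Dv_1+H_2v_2=0 .
\]
Comparing with \eqref{psi}, we get $v_1=\psi_{1i}$ and $v_2=\psi_{2i}$. This proves (a).

The only property of the triple $\mu$ that we used is $\mu\in U$. Replacing it by $\bar S_n$ turns each population quantity into its sample version, which proves (b). \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}:}
By Assumption \ref{A}(v), both $G(X_i)$ and $g(X_i,0)=g(X_i,\theta_1)-G(X_i)\theta_1$ have finite fourth moments. The coefficients of $\Omega(X_i,\cdot)$ are quadratic forms in their entries, and $W(X_i)$ is square integrable. Thus $E\|S_i\|^2<\infty$, and the $S_i$ are i.i.d.\ by (ii).

By (iii) and (iv), $\Xi_1=W$ and $\Xi_2=\Omega(\theta_1)$ are positive definite and $G$ has rank $k$. By (i), $\theta_j$ is an interior minimizer, so
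\begin{equation}\label{popfoc}
G'\Xi_j^{-1}g(\theta_j)=0 .
\end{equation}
Solving for $j=1$ and then $j=2$ shows that $T_j(\mu)$ is the interior point $\theta_j$. Hence $\mu\in U$. Since $U$ is open and $\bar S_n\xrightarrow{a.s.}\mu$ by the LLN, almost surely $\bar S_n\in U$ for all large $n$, and both parts of Lemma \ref{lem} then apply.

Each of the three terms of $m_{ji}$ has mean $\pm G'\Xi_j^{-1}g(\theta_j)$, which is zero by \eqref{popfoc}. So $\dot T_j(\mu)\mu=E\psi_{ji}=0$. As $T_j$ is differentiable at $\mu$ and $\sqrt n(\bar S_n-\mu)=O_p(1)$ by the CLT,
\begin{align*}
\sqrt n(\hat\theta_j-\theta_j)=\sqrt n\big(T_j(\bar S_n)-T_j(\mu)\big)
&=\dot T_j(\mu)\sqrt n(\bar S_n-\mu)+o_p(1)\\
&=\frac1{\sqrt n}\sum_{i=1}^n\psi_{ji}+o_p(1)\xrightarrow{d}N(0,V_j).
\end{align*}

Finally, substituting Lemma \ref{lem}(b) into \eqref{psi} gives the identity \eqref{identity}. By continuity of $\dot T_j$, the LLN for $S_iS_i'$, and Lemma \ref{lem}(a),
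\[
\widehat V_{dc}(\hat\theta_j)
\xrightarrow{a.s.}\dot T_j(\mu)\,E[S_iS_i']\,\dot T_j(\mu)'=E[\psi_{ji}\psi_{ji}']=V_j .
\]
This is the second claim. \qed

\section*{References}
\begingroup
\small\singlespacing
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Andrews, I., J. Chen, and O. Tecchio (2025). The purpose of an estimator is what it does: Misspecification, estimands, and over-identification. arXiv:2508.13076.
\item Cram\'er, H. (1946). \textit{Mathematical Methods of Statistics}. Princeton University Press.
\item Efron, B. (1982). \textit{The Jackknife, the Bootstrap and Other Resampling Plans}. SIAM.
\item Hall, A. R., and A. Inoue (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. \textit{Journal of Econometrics} 114, 361--394.
\item Hampel, F. R. (1974). The influence curve and its role in robust estimation. \textit{Journal of the American Statistical Association} 69, 383--393.
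\item Hansen, B. E., and S. Lee (2021). Inference for iterated GMM under misspecification. \textit{Econometrica} 89, 1419--1447.
\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \textit{Econometrica} 50, 1029--1054.
\item Hwang, J., B. Kang, and S. Lee (2022). A doubly corrected robust variance estimator for linear GMM. \textit{Journal of Econometrics} 229, 276--298. arXiv:1908.07821.
\item Imbens, G. W. (1997). One-step estimators for over-identified generalized method of moments models. \textit{Review of Economic Studies} 64, 359--383.
\item Jaeckel, L. A. (1972). The infinitesimal jackknife. Bell Laboratories Memorandum MM 72-1215-11.
\item Kang, B. (2026). Efficient GMM and weighting matrix under misspecification. arXiv:2605.04961.
\item Lee, S. (2014). Asymptotic refinements of a misspecification-robust bootstrap for generalized method of moments estimators. \textit{Journal of Econometrics} 178, 398--413.
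\item Lee, S. (2018). A consistent variance estimator for 2SLS when instruments identify different LATEs. \textit{Journal of Business \& Economic Statistics} 36, 400--410.
\item Newey, W. K., and D. McFadden (1994). Large sample estimation and hypothesis testing. In \textit{Handbook of Econometrics}, Vol.~4, 2111--2245. Elsevier.
\item Windmeijer, F. (2005). A finite sample correction for the variance of linear efficient two-step GMM estimators. \textit{Journal of Econometrics} 126, 25--51.
\end{list}
\endgroup

\end{document}
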